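# A SHARP MARGIN THRESHOLD FOR LEARNING WASSERSTEIN AMBIGUITY SETS FROM INCLUSIVE AND EXCLUSIVE EVIDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Wasserstein ambiguity set for an unobserved target law can be fitted to inclusive sources, which it should contain, and exclusive sources, which it should not. We determine how large a margin between the two is needed for this to work out of sample. Suppose that an unknown center has quadratic transport cost at most $\rho$ to the inclusive laws and at least $\rho+t$ to the exclusive laws. In every dimension $d\ge3$, a bounded number of sources suffices if and only if $t>2\rho$. Above this threshold, semidefinite programs of polynomial size produce a single Wasserstein ball that covers unseen inclusive laws and rejects unseen exclusive ones. No barycenter oracle or common source family is required, and the number of sources depends neither on the dimension nor on their support sizes. At or below the threshold, no procedure beats guessing in the worst case, whatever kind of set it returns. For $2\rho<t<3\rho$, exclusive evidence is indispensable: inclusive sources alone admit no dimension-free guarantee.

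*2020 Mathematics Subject Classification.* 90C15, 90C22, 49Q22, 68Q32.

*Key words and phrases.* Wasserstein ambiguity set; inclusive and exclusive evidence; margin threshold; semidefinite relaxation; out-of-distribution coverage.

## 1. INTRODUCTION

Wasserstein distributionally robust optimization protects a decision against all laws in a transport ball, usually centered at data from the target (Mohajerin Esfahani and Kuhn, 2018). When there are no such data, the ball has to come from related distributions. Li et al. (2026) regard the sources and the target as draws from a meta-distribution and prove coverage for a ball of kernel mean embeddings. Han (2026) works directly in Wasserstein space and adds *exclusive* sources, which are judged incompatible with the target. His model seeks a small ball around the inclusive sources with a large margin to the exclusive ones.

Han obtains exact convex programs for univariate laws and for translations and scalings of one base law. For general sources, his algorithm calls an exact signed-barycenter oracle and may stop with a duality gap. Tractability for broader multivariate families and statistical calibration are left open. The statistical difficulty is that the center is an arbitrary probability measure. Known bounds on the pseudo-dimension of transport costs grow with the support sizes and the dimension (Izzo et al., 2021).

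In a Hilbert space, and hence for univariate laws, any fixed relative margin removes such dependence. In a general metric space it does not. Ashlagi et al. (2026) show that balls are always learnable when the outer radius exceeds three times the inner radius, and that the factor three is sharp for some spaces. For quadratic transport their condition reads $t>8\rho$. To our knowledge, the threshold of Wasserstein space itself has not been determined. This leads to the following problem.

**Problem 1** (Calibration from two-sided evidence). *Inclusive and exclusive sources are drawn from unknown meta-distributions $\Psi^+$ and $\Psi^-$, which some Wasserstein ball separates with a margin. For which margins can a bounded number of sources yield an ambiguity set that contains a new draw from $\Psi^+$ and omits a new draw from $\Psi^-$? When can that set be a Wasserstein ball computed by convex optimization?*

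For quadratic transport in dimension at least three, both questions have the same answer: the outer radius must exceed $\sqrt3$ times the inner radius. The answer has three parts.

(1) We give a semidefinite relaxation of the inclusive-exclusive model for arbitrary empirical sources. A rounding step turns a margin $t$ into a ball with margin $t-2\rho$.

(2) For $t>2\rho$, we use the minimum-norm solution of the relaxation to learn a ball with out-of-sample coverage and exclusion. The number of sources is dimension-free.

(3) We prove that learning is impossible for $t\le2\rho$, already in $\mathbb R^3$. Without exclusive sources, dimension-free learning is impossible for all $t<3\rho$.

Several ingredients come from earlier work. The value $\sqrt3$ was suggested by Zolotov's (2018) theorem that quadratic Wasserstein space has Markov type 2 with constant one, applied to walks of three steps. That theorem supplies no ball or algorithm, and our proofs do not use it. Barycentric projections are used by Gallouët et al. (2026) to handle negative weights when there is one positive weight. Doubly nonnegative relaxations are familiar from clustering (Peng and Wei, 2007; Zhuang et al., 2022). Our lower bounds adapt the embeddings of Andoni et al. (2018) and Zolotov (2019).

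Section 2 states the main theorem and develops the relaxation. Section 3 gives the learning algorithm, and Section 4 gives the obstructions. Section 5 lists what remains open. All proofs are in Appendix A.

## 2. METHODOLOGY

**2.1. The Margin Regime.** Write $\mathcal W_p$ for the Wasserstein metric on $\mathcal P_p(\mathbb R^d)$, $\mathcal U(\mathbb Q,R)$ for the closed $\mathcal W_2$ ball with center $\mathbb Q$ and radius $R$, and $\Delta_n$ for the probability simplex. We take $p=2$ unless stated otherwise. Sources are finitely supported, with no bound on the number or location of their atoms. Section 3.2 discusses population laws.

**Definition 1** (Separated Evidence). *Let $\rho>0$ and $t\ge0$. The pair $(\Psi^+,\Psi^-)$ is $(\rho,t)$-separated if some $\mathbb P_c\in\mathcal P_p(\mathbb R^d)$ satisfies*
$$
\mathcal W_p^p(\mathbb P,\mathbb P_c)\le\rho\quad\Psi^+\text{-a.s.},\qquad
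\mathcal W_p^p(\mathbb P,\mathbb P_c)\ge\rho+t\quad\Psi^-\text{-a.s.}\tag{2.1}
$$
*The error of an ambiguity set $\mathcal U$ is*
$$
\operatorname{err}(\mathcal U):=\Psi^+\{\mathbb P\notin\mathcal U\}+\Psi^-\{\mathbb P\in\mathcal U\}.
$$

A *procedure* is a possibly randomized rule that maps $N^+$ draws from $\Psi^+$ and $N^-$ draws from $\Psi^-$, all independent, to a measurable set of laws. Accepting every law has error one, and so does guessing at random.

**Theorem 1** (Sharp Margin Threshold). *Let $p=2$ and $\varepsilon,\beta\in(0,1)$.*

(i) Above the threshold. *For each $\gamma\in(0,1]$ there is a procedure that uses*
$$
O\!\left(\frac1{\gamma^5\varepsilon^2}\log\frac2{\gamma\varepsilon}\,\log\frac2\beta\right)
$$
*sources of each kind and returns a Wasserstein ball $\widehat{\mathcal U}$ with a finitely supported center. The implied constant is absolute. In every dimension, and for every $(\rho,t)$-separated pair with $t\ge(2+\gamma)\rho$,*
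$$
\Pr\{\operatorname{err}(\widehat{\mathcal U})\le\varepsilon\}\ge1-\beta .
$$
*The procedure is not told $\rho$ or $t$. It solves $O(\gamma^{-1}\log(2/\beta))$ semidefinite programs and polynomially many discrete transport problems and entropic projections, all of size polynomial in the data.*

(ii) At or below the threshold. *Let $d\ge3$ and $t\le2\rho$. For all $N^+,N^-$ and every procedure, some $(\rho,t)$-separated pair has $\mathbb E\operatorname{err}(\widehat{\mathcal U})\ge1-\varepsilon$.*

(iii) Without exclusive evidence. *Let $t<3\rho$ and $N^-=0$. For every $N^+$ there is a dimension in which every procedure has $\mathbb E\operatorname{err}(\widehat{\mathcal U})\ge1-\varepsilon$ on some $(\rho,t)$-separated pair.*

*In (ii) and (iii), the procedure may know $\rho$ and $t$ and may return any set. See Appendix A.7 for the proof.*

Part (i) certifies the downstream decision. When $\operatorname{err}(\widehat{\mathcal U})\le\varepsilon$, a target $\mathbb P^*\sim\Psi^+$ satisfies, with probability at least $1-\varepsilon$,
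$$
\mathbb E_{\mathbb P^*}f(\mathbf x,\xi)\le\sup_{\mathbb Q\in\widehat{\mathcal U}}\mathbb E_{\mathbb Q}f(\mathbf x,\xi)
$$
for all decisions $\mathbf x$ and costs $f$ at once. The center is discrete, so the usual reformulations of the right side apply.

**2.2. A Semidefinite Relaxation.** Fix inclusive sources $\mathbb P_i^+=\sum_{\alpha\in I_i}\pi_\alpha\delta_{x_\alpha}$, with disjoint index sets $I_i$ and masses $\pi_\alpha>0$, and exclusive sources $\mathbb P_j^-$. We build the center by moving each inclusive atom and then mixing. For displacements $a=(a_\alpha)$ and weights $w\in\Delta_{N^+}$, put
$$
z_\alpha:=x_\alpha+a_\alpha,\qquad
\mathbb C_i(a):=\sum_{\alpha\in I_i}\pi_\alpha\delta_{z_\alpha},\qquad
\mathbb C_w(a):=\sum_iw_i\mathbb C_i(a).
$$
Also write $\|a\|_i^2:=\sum_{\alpha\in I_i}\pi_\alpha\|a_\alpha\|^2$.

**Definition 2** (Admissible Displacements). *Let $c^\pm\in\mathbb R^{N^\pm}$. The family $a$ is admissible for $(c^+,c^-)$ if there are a symmetric matrix $G$, a scalar $\sigma$, functions $\varphi_j$ on $\operatorname{supp}\mathbb P_j^-$, and numbers $\psi_{j\alpha}$ such that*
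$$
G_{\alpha\alpha'}\ge0,\qquad\sum_{\alpha'\in I_i}G_{\alpha\alpha'}=\pi_\alpha,\tag{2.2}
$$
$$
\sigma-2\sum_\alpha\pi_\alpha\langle z_\alpha,v_\alpha\rangle+\sum_{\alpha,\alpha'}G_{\alpha\alpha'}\langle v_\alpha,v_{\alpha'}\rangle\ge0,\tag{2.3}
$$
$$
\|a\|_i^2\le\sigma-\sum_{\alpha\in I_i}\pi_\alpha\langle x_\alpha,x_\alpha+2a_\alpha\rangle\le c_i^+,\tag{2.4}
$$
$$
\varphi_j(\zeta)+\psi_{j\alpha}\le\|\zeta-x_\alpha\|^2-2\langle\zeta-x_\alpha,a_\alpha\rangle,\tag{2.5}
$$
$$
\int\varphi_j\,d\mathbb P_j^-+\sum_{\alpha\in I_i}\pi_\alpha\psi_{j\alpha}\ge c_j^--c_i^+.\tag{2.6}
$$
*These conditions are imposed for all indices, all $\zeta\in\operatorname{supp}\mathbb P_j^-$, and all vectors $v_\alpha\in\mathbb R^d$.*

Let $Z$ have rows $\pi_\alpha z_\alpha^\top$. By the Schur complement, (2.3) holds exactly when some $\Sigma$ satisfies
$$
\begin{pmatrix}G&Z\\Z^\top&\Sigma\end{pmatrix}\succeq0,\qquad\operatorname{tr}\Sigma\le\sigma .
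$$
Thus (2.2)–(2.6) form a semidefinite system of polynomial size, jointly in all variables including $c^\pm$. The exclusive constraints are linear because the quadratic term in the center cancels, as it does in the reformulations of Liu et al. (2026) and Han (2026).

**Lemma 2** (Relaxation). *For fixed $c^\pm$, the admissible families form a compact convex set. Deleting sources preserves admissibility. The set is nonempty if some $\mathbb Q\in\mathcal P_2(\mathbb R^d)$ has $\mathcal W_2^2(\mathbb P_i^+,\mathbb Q)\le c_i^+$ and $\mathcal W_2^2(\mathbb P_j^-,\mathbb Q)\ge c_j^-$ for all $i,j$. See Appendix A.1 for the proof.*

**2.3. Rounding to a Ball.** An admissible family need not come from any center. It nevertheless obeys the following two inequalities.

**Lemma 3** (Transport Inequalities). *Let $a$ be admissible for $(c^+,c^-)$, and set $M_{li}:=\mathcal W_2^2(\mathbb P_l^+,\mathbb C_i(a))$. For all $u,w\in\Delta_{N^+}$ and all $j$,*
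$$
u^\top Mu\le2u^\top c^+,\qquad
\mathcal W_2^2(\mathbb P_j^-,\mathbb C_w(a))\ge c_j^--w^\top c^+.\tag{2.7}
$$
*Consequently, every nonempty compact convex $\mathcal D\subseteq\Delta_{N^+}$ contains a $w$ with*
$$
\max_{u\in\mathcal D}u^\top Mw\le2\max_{u\in\mathcal D}u^\top c^+.\tag{2.8}
$$
*See Appendix A.2 for the proof.*

For $a=0$, the first inequality is a relaxed form of the Lang–Schroeder–Sturm inequality for nonnegative curvature (see Andoni et al., 2018). Its use here is that it survives the displacement that keeps the exclusive sources away.

With $N=N^++N^-$, $\nu,b>0$, and $\mu\ge0$, the objective of Han (2026) is
$$
F(\mathbb Q,\rho,t)=\nu\rho-\mu t+\frac1N\sum_i\big(\mathcal W_2^2(\mathbb P_i^+,\mathbb Q)-\rho\big)_++\frac bN\sum_j\big(\rho+t-\mathcal W_2^2(\mathbb P_j^-,\mathbb Q)\big)_+ .
$$

**Theorem 4** (Rounding). *Let $\rho,t\ge0$ and $\omega^\pm\ge0$. Let $a$ be admissible for $c_i^+=\rho+\omega_i^+$ and $c_j^-=\rho+t-\omega_j^-$. In each case below, $w$ is found by linear programming.*

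(i) Hard evidence. *If $\omega^\pm=0$, then some $w$ satisfies, for all $i,j$,*
$$
\mathcal W_2^2(\mathbb P_i^+,\mathbb C_w(a))\le2\rho,\qquad\mathcal W_2^2(\mathbb P_j^-,\mathbb C_w(a))\ge t.
$$

(ii) Soft evidence. *Suppose $\nu+\mu<N^+/N$, and put $\bar\rho:=\rho+\frac1{N(\nu+\mu)}\sum_i\omega_i^+$. There are $w$ and $\rho'\in[0,2\bar\rho]$ such that, with $t':=\rho+t-\bar\rho-\rho'$,*
$$
F(\mathbb C_w(a),\rho',t')\le\nu\rho-\mu t+\frac1N\sum_i\omega_i^++\frac bN\sum_j\omega_j^-+(\nu+2\mu)\bar\rho.\tag{2.9}
$$
*In particular, $t'\ge0$ whenever $\rho+t\ge3\bar\rho$.*

*See Appendix A.3 for the proof.*

Minimizing the right side of (2.9), subject to admissibility and $\rho+t\ge3\bar\rho$, is a semidefinite program. By Lemma 2, it competes with every ball that meets this margin condition, up to the last term of (2.9).

## 3. LEARNING STRATEGY

**3.1. Learning Algorithm.** Near the threshold, the rounded ball has a small relative margin. Lemma 7 below shows that balls with such margins can fit arbitrary labels on arbitrarily many sources. Uniform convergence over these balls therefore cannot give Theorem 1(i), and we select a stable solution instead.

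Arrange the data as independent pairs $(\mathbb P_s^+,\mathbb P_s^-)$, and assume for now that $\rho$ is known. Let $a^n$ be the unique minimizer of
$$
\sum_{i=1}^n\|a\|_i^2\tag{3.1}
$$
over the families admissible for the first $n$ pairs, with $c_i^+=\rho$ and $c_j^-=(3+\gamma)\rho$. For a random $n$, further sources barely move $a^n$. A cap on the mixing weights then prevents any one source from moving the center much. For a sufficiently large absolute constant $C_0$, set
$$
k=\left\lceil\frac{C_0}{\gamma^2\varepsilon}\log\frac2{\gamma\varepsilon}\right\rceil,\qquad
q=\left\lceil\frac{192^2k}{\gamma^2}\right\rceil,\qquad
L=\left\lceil\frac{5120\,q}{\gamma\varepsilon}\right\rceil.\tag{3.2}
$$

---

**Algorithm 1** Stable Rounding of the Semidefinite Relaxation

**Input:** $3L$ source pairs; $\rho>0$; $\gamma\in(0,1]$; $\varepsilon\in(0,1)$.

**Output:** A center $\widehat{\mathbb C}$ and a radius $\widehat R$.

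1. Draw $n$ uniformly from $\{L,\dots,2L-1\}$ and compute $a^n$.
2. Set $\mathcal D=\{w\in\Delta_n:w_i\le2/q\ \forall i\}$, and let $w^1$ be uniform.
3. For $s=1,\dots,k$, compute $\ell_i^s=\mathcal W_2^2(\mathbb P_{n+s}^+,\mathbb C_i(a^n))/\rho$ for $i\le n$. If $\langle w^s,\ell^s\rangle\le2+\gamma/2$, keep $w^{s+1}=w^s$. Otherwise *update*:
$$
w^{s+1}=\arg\min_{w\in\mathcal D}\Big\{\frac\gamma{324}\langle w,\ell^s\rangle+\mathrm{KL}(w\,\|\,w^s)\Big\}.
$$
4. Draw $\tau$ uniformly from $\{1,\dots,k\}$.
5. Return $\widehat{\mathbb C}=\mathbb C_{w^\tau}(a^n)$ and $\widehat R=\sqrt{(2+\gamma/2)\rho}$.

---

**Theorem 5** (Coverage and Exclusion). *Suppose that $(\Psi^+,\Psi^-)$ is $(\rho,(2+\gamma)\rho)$-separated. With probability at least $1/2$, the output of Algorithm 1 satisfies both*
$$
\Psi^+\{\mathcal W_2(\mathbb P,\widehat{\mathbb C})>\widehat R\}\le\varepsilon
\quad\text{and}\quad
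\Psi^-\{\mathcal W_2(\mathbb P,\widehat{\mathbb C})\le\widehat R+\gamma\sqrt\rho/10\}\le\varepsilon .
$$
*See Appendix A.4 for the proof.*

Repetition and validation raise the confidence and remove the need to know $\rho$.

**3.2. Imperfect Evidence and Other Transport Orders.** The extra radius in Theorem 5 absorbs error within each source. Suppose that the population laws, which need not be discrete, are $(\rho,(2+\gamma)\rho)$-separated. Suppose also that each is observed through a finitely supported law within distance $\gamma\sqrt\rho/40$. By the triangle inequality, Theorem 5 applies to the observed laws with parameters $(1+\gamma/40)^2\rho$ and $\gamma/2$. Enlarging $\widehat R$ by $\gamma\sqrt\rho/40$ then gives coverage and exclusion for the population laws. The number of observations *per source* needed for this accuracy does depend on $d$ in general.

**Corollary 6** (Extensions).

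(i) Wrong labels. *Let $p=2$ and $t\ge(2+\gamma)\rho$. Suppose that the two conditions in (2.1) fail with probabilities $\eta^+,\eta^-\le1/2$. Then $\operatorname{poly}(1/\gamma,1/\varepsilon,\log(2/\beta))$ sources suffice to find a ball with error at most $\eta^++\eta^-+\varepsilon$, with probability at least $1-\beta$. The number of semidefinite programs is exponential in this polynomial, but independent of the dimension and the support sizes.*

(ii) Other orders. *Let $1<p<2$. Theorem 1(i) remains true, with the output a convex ambiguity set $\{\mathbb P:\mathcal W_2(\Phi_\#\mathbb P,\widehat{\mathbb C})\le\widehat R\}$ for a fixed map $\Phi$ into Hilbert space. Theorem 1(ii) remains true for $t<2\rho$.*

*See Appendix A.8 for the proof.*

## 4. LIMITS OF THE TWO KINDS OF EVIDENCE

Andoni et al. (2018) embed the square root of every finite metric into $\mathcal P_2(\mathbb R^3)$ with distortion arbitrarily close to one, using chains of atoms as wires. This is enough for $t<2\rho$. To reach the endpoint, we space the atoms geometrically. The distortion then becomes exponentially small in the number of atoms, and a small translation more than compensates for it.

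**Lemma 7** (Arbitrary Labels at the Threshold). *For every $D\ge1$ and $\rho>0$, there are finitely supported laws $\mathbb M_1,\dots,\mathbb M_D$ on $\mathbb R^3$ with the following property. For each nonempty $S\subseteq\{1,\dots,D\}$, some law $\mathbb Q_S$ satisfies*
$$
\mathcal W_2^2(\mathbb M_i,\mathbb Q_S)\le\rho\quad(i\in S),\qquad
\mathcal W_2^2(\mathbb M_i,\mathbb Q_S)\ge3\rho\quad(i\notin S).
$$
*See Appendix A.5 for the proof.*

To defeat a procedure that sees only inclusive sources, it is enough to hide one exclusive law among many inclusive ones. This is possible at a larger margin. The construction is a special case of Zolotov's (2019) embedding of quotients of compact Lie groups, and we include a direct proof.

**Lemma 8** (One Hidden Exclusive Law). *For every $D\ge3$, $\rho>0$, and $t<3\rho$, there are finitely supported laws $\mathbb M_1,\dots,\mathbb M_D$ and $\mathbb Q_1,\dots,\mathbb Q_D$ on some $\mathbb R^d$ such that*
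$$
\mathcal W_2^2(\mathbb M_i,\mathbb Q_j)\le\rho\quad(i\ne j),\qquad
\mathcal W_2^2(\mathbb M_j,\mathbb Q_j)\ge\rho+t .
$$
*See Appendix A.6 for the proof.*

Han (2026) argues informally that negative evidence deserves a place in the construction of ambiguity sets. Theorem 1 makes this precise. For $2\rho<t<3\rho$, the worst-case error over all dimensions tends to zero with both kinds of evidence, and equals one with inclusive evidence alone.

## 5. CONCLUDING REMARKS

For quadratic transport in dimension at least three, two-sided evidence gives distribution-free guarantees exactly when $t>2\rho$. Requiring the ambiguity set to be a Wasserstein ball, computed by convex programs of polynomial size, does not move this threshold. Any uniform guarantee at smaller margins needs further assumptions.

We have not determined the threshold in the plane, or for $p=1$ or $p>2$. For inclusive evidence alone, we have only the lower bound $3\rho$. The exponents of $\gamma$ and $\varepsilon$ in Theorem 1(i) are not claimed to be optimal.

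## APPENDIX A. PROOFS

We repeatedly use the inequality $\mathcal W_2^2(\mathbb P,\sum_iw_i\mathbb C_i)\le\sum_iw_i\mathcal W_2^2(\mathbb P,\mathbb C_i)$. It follows by mixing optimal couplings, and we call it *mixture convexity*.

### A.1. Proof of Lemma 2.

*Proof.* Conditions (2.2)–(2.4) define a compact convex set of triples $(a,G,\sigma)$. Eliminating $\varphi$ and $\psi$ from (2.5)–(2.6) leaves finitely many affine inequalities in $a$. This proves the first claim. To delete a source, discard its variables and constraints, and set the corresponding $v_\alpha$ to zero in (2.3).

For the last claim, let $Y\sim\mathbb Q$ and fix an optimal coupling of $\mathbb Q$ with each $\mathbb P_i^+$. For $\alpha\in I_i$, let $f_\alpha=f_\alpha(Y)$ be the conditional probability of atom $\alpha$ given $Y$. Then $\sum_{\alpha\in I_i}f_\alpha=1$ and $\mathbb Ef_\alpha=\pi_\alpha$. Define
$$
G_{\alpha\alpha'}=\mathbb E[f_\alpha f_{\alpha'}],\qquad
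z_\alpha=\mathbb E[f_\alpha Y]/\pi_\alpha,\qquad
\sigma=\mathbb E\|Y\|^2 .
$$
Condition (2.2) is immediate. The left side of (2.3) equals $\mathbb E\|Y-\sum_\alpha f_\alpha v_\alpha\|^2$. The middle expression in (2.4) equals
$$
\sum_{\alpha\in I_i}\mathbb E[f_\alpha\|Y-x_\alpha\|^2]=\mathcal W_2^2(\mathbb P_i^+,\mathbb Q),
$$
which is at least $\|a\|_i^2$ by Jensen's inequality.

By Kantorovich duality (Villani, 2009, Theorem 5.10), there are integrable $\varphi_j,\chi_j$ with $\varphi_j(\zeta)+\chi_j(y)\le\|\zeta-y\|^2$ and $\int\varphi_j\,d\mathbb P_j^-+\mathbb E\chi_j(Y)=\mathcal W_2^2(\mathbb P_j^-,\mathbb Q)$. Put
$$
\psi_{j\alpha}=\mathbb E\big[f_\alpha\big(\chi_j(Y)-\|Y-x_\alpha\|^2\big)\big]/\pi_\alpha .
$$
Expanding the square gives
$$
\varphi_j(\zeta)+\chi_j(Y)-\|Y-x_\alpha\|^2\le\|\zeta-x_\alpha\|^2-2\langle\zeta-x_\alpha,Y-x_\alpha\rangle .
$$
Averaging with weight $f_\alpha/\pi_\alpha$ gives (2.5). Finally, the left side of (2.6) equals $\mathcal W_2^2(\mathbb P_j^-,\mathbb Q)-\mathcal W_2^2(\mathbb P_i^+,\mathbb Q)$. $\square$

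### A.2. Proof of Lemma 3.

*Proof. The inclusive inequality.* Put $u_\alpha=u_i$ for $\alpha\in I_i$. By (2.2), the numbers $u_\alpha u_{\alpha'}G_{\alpha\alpha'}$ form the law of an exchangeable pair of indices $(A,B)$, with marginal $u_\alpha\pi_\alpha$. The block $I_i\times I_l$ of $G$ couples $\mathbb C_i(a)$ with $\mathbb P_l^+$. Hence
$$
u^\top Mu\le\mathbb E\|z_A\|^2+\mathbb E\|x_A\|^2-2\mathbb E\langle z_A,x_B\rangle.\tag{A.1}
$$
Let $h_\alpha=(x_\alpha+z_\alpha)/2$, so that $z_\alpha=h_\alpha+a_\alpha/2$ and $x_\alpha=h_\alpha-a_\alpha/2$. Exchangeability and Cauchy–Schwarz give
$$
\mathbb E\langle z_A,x_B\rangle=\mathbb E\langle h_A,h_B\rangle-\tfrac14\mathbb E\langle a_A,a_B\rangle
\ge\mathbb E\langle h_A,h_B\rangle-\tfrac14\mathbb E\|a_A\|^2 .
$$
Taking $v_\alpha=u_\alpha h_\alpha$ in (2.3) gives
$$
\mathbb E\langle h_A,h_B\rangle\ge\mathbb E\langle z_A,x_A\rangle+\mathbb E\|z_A\|^2-\sigma .
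$$
Substituting both bounds into (A.1) yields
$$
u^\top Mu\le\tfrac32\mathbb E\|a_A\|^2+2\big(\sigma-\mathbb E\|z_A\|^2\big).
$$
By (2.4), $\sigma-\mathbb E\|z_A\|^2\le u^\top c^+-\mathbb E\|a_A\|^2$. Therefore $u^\top Mu\le2u^\top c^+-\frac12\mathbb E\|a_A\|^2$.

*The exclusive inequality.* The right side of (2.5) equals $\|\zeta-z_\alpha\|^2-\|a_\alpha\|^2$. Thus $\|\zeta-z_\alpha\|^2\ge\varphi_j(\zeta)+\psi_{j\alpha}$. Every coupling of $\mathbb P_j^-$ with $\mathbb C_w(a)$ lifts to a law on pairs $(\zeta,\alpha)$ in which $\alpha\in I_i$ has mass $w_i\pi_\alpha$. Integrating against this law and using (2.6) proves the second inequality in (2.7).

*The weights.* By the minimax theorem,
$$
\min_{w\in\mathcal D}\max_{u\in\mathcal D}u^\top Mw=\max_{u\in\mathcal D}\min_{w\in\mathcal D}u^\top Mw\le\max_{u\in\mathcal D}u^\top Mu,
$$
and (2.8) follows. $\square$

### A.3. Proof of Theorem 4.

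*Proof.* For (i), take $\mathcal D=\Delta_{N^+}$ in (2.8). Every entry of $Mw$ is then at most $2\rho$. Mixture convexity and (2.7) give the two claims.

For (ii), take $\mathcal D=\{u\in\Delta_{N^+}:u_i\le1/(N(\nu+\mu))\ \forall i\}$. This set is nonempty, and $u^\top c^+\le\bar\rho$ on it. Choose $w$ by (2.8), and put $g_i=\mathcal W_2^2(\mathbb P_i^+,\mathbb C_w(a))$. Linear programming duality and mixture convexity give
$$
\min_{\rho'\in\mathbb R}\Big\{\rho'+\frac1{N(\nu+\mu)}\sum_i(g_i-\rho')_+\Big\}=\max_{u\in\mathcal D}u^\top g\le2\bar\rho .
$$
The minimum is attained at one of the $g_i$, so we may take $\rho'\in[0,2\bar\rho]$. By (2.7), $\mathcal W_2^2(\mathbb P_j^-,\mathbb C_w(a))\ge\rho'+t'-\omega_j^-$. Since $\nu\rho'-\mu t'=(\nu+\mu)\rho'-\mu(\rho'+t')$, we obtain
$$
F(\mathbb C_w(a),\rho',t')\le2(\nu+\mu)\bar\rho-\mu(\rho+t-\bar\rho)+\frac bN\sum_j\omega_j^- .
$$
The right side equals that of (2.9). $\square$

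### A.4. Proof of Theorem 5.

*Proof.* Rescale so that $\rho=1$. By Lemma 2, every $a^n$ exists almost surely. Being a unique minimizer, it is equivariant under permutations of the first $n$ pairs. We compare $a^n$ with $a^{n+k}$, which the algorithm never computes. Note that $k\le q\le L$.

*Stability.* For each fixed $n$, put $\phi_n=n^{-1}\mathbb E\sum_{i\le n}\|a^n\|_i^2$. By (2.4), $\phi_n\in[0,1]$. The restriction of $a^{n+k}$ to the first $n$ pairs is admissible, and $a^n$ is the minimum-norm point of that convex set. Hence
$$
V:=\sum_{i\le n}\|a^{n+k}-a^n\|_i^2\le\sum_{i\le n}\|a^{n+k}\|_i^2-\sum_{i\le n}\|a^n\|_i^2 .
$$
Exchangeability gives $0\le\mathbb E[V\mid n]\le n(\phi_{n+k}-\phi_n)$. Averaging over $n$ and telescoping,
$$
\mathbb EV\le2\sum_{n=L}^{2L-1}(\phi_{n+k}-\phi_n)\le2k.\tag{A.2}
$$

*Comparison weights.* Let $M'$ be the matrix of Lemma 3 for $a^{n+k}$, and let $\mathcal D'=\{u\in\Delta_{n+k}:u_i\le1/q\ \forall i\}$. By (2.8), some $w'\in\mathcal D'$ has $\max_{u\in\mathcal D'}u^\top M'w'\le2$. Choose the one of least Euclidean norm, so that $w'$ is also equivariant.

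The entries of $M'w'$ are nonnegative, and the $q$ largest sum to at most $2q$. In particular, fewer than $q$ of them exceed $2$. The excesses $e_l:=((M'w')_l-2)_+$ therefore sum to at most $2q$. By exchangeability, $H:=\sum_{l>n}e_l$ has mean at most $2qk/L$. By this bound, (A.2), and Markov's inequality, the event
$$
\mathcal E:=\{V\le16k,\ H\le16qk/L\}
$$
has probability at least $3/4$. On $\mathcal E$, the choice (3.2) gives $\sqrt{V/q}\le\gamma/48$.

*The number of updates.* Any two inclusive sources are within distance $2$ of each other. Also $\mathcal W_2(\mathbb P_i^+,\mathbb C_i(a))\le\|a\|_i\le1$ for admissible $a$. All $\ell_i^s$ and all entries of $M'$ therefore lie in $[0,9]$, and the triangle inequality gives
$$
\ell_i^s\le M'_{n+s,i}+6\|a^{n+k}-a^n\|_i .
$$
The mass of $w'$ on indices above $n$ is at most $k/q\le\gamma/72$. Remove this mass and renormalize to obtain $w^\circ\in\mathcal D$. Jensen's inequality gives $\sum_{i\le n}w_i'\|a^{n+k}-a^n\|_i\le\sqrt{V/q}$. Hence, on $\mathcal E$,
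$$
\langle w^\circ,\ell^s\rangle\le(M'w')_{n+s}+6\sqrt{V/q}+9k/q\le2+e_{n+s}+\gamma/4.\tag{A.3}
$$

Let $K$ be the number of updates. Entropic mirror descent with step $\lambda$, started at the uniform vector, satisfies
$$
\sum_{\text{updates}}\langle w^s-w,\ell^s\rangle\le\frac{\log n}\lambda+\frac\lambda2\sum_{\text{updates}}\|\ell^s\|_\infty^2
$$
for every loss sequence and every $w\in\mathcal D$ (Beck and Teboulle, 2003). Take $w=w^\circ$ and $\lambda=\gamma/324$. By (A.3) and the update rule, the left side is at least $K\gamma/4-H$. The last term is at most $K\gamma/8$. Thus, on $\mathcal E$,
$$
K\le K_0:=\frac{2592\log(2L)}{\gamma^2}+\frac{128\,qk}{\gamma L}.
$$

*Coverage.* We use the online-to-batch argument of Littlestone (1989). Let $p_s$ be the conditional probability of an update in round $s$, given $n$ and the data used before that round. By mixture convexity, $p_s$ bounds the $\Psi^+$-mass outside $\mathcal U(\mathbb C_{w^s}(a^n),\widehat R)$.

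A Bernoulli variable $B$ with mean $p_s$ has $\mathbb Ee^{-B}\le e^{-p_s/2}$. Iterated conditioning gives $\mathbb E\exp(\frac12\sum_sp_s-K)\le1$. Hence $\sum_sp_s\le2K+6$, except with probability at most $e^{-3}<1/20$. Markov's inequality in $\tau$ gives $p_\tau\le10k^{-1}\sum_sp_s$, except with probability at most $1/10$. On $\mathcal E$ and outside these two exceptional events,
$$
p_\tau\le\frac{10(2K_0+6)}k\le\frac{51840\,\gamma^{-2}\log(2L)+60}k+\frac\varepsilon2\le\varepsilon .
$$
The last step holds for large $C_0$, because $\log(2L)=O(\log C_0+\log(2/(\gamma\varepsilon)))$.

*Exclusion.* Extend $w^\tau$ by zeros to $\Delta_{n+k}$. By (2.7), each of $\mathbb P_{n+1}^-,\dots,\mathbb P_{n+k}^-$ is at distance at least $\sqrt{2+\gamma}$ from $\mathbb C_{w^\tau}(a^{n+k})$. Matching corresponding atoms and using $w_i^\tau\le2/q$, we have on $\mathcal E$
$$
\mathcal W_2\big(\widehat{\mathbb C},\mathbb C_{w^\tau}(a^{n+k})\big)\le\sqrt{2V/q}\le\sqrt2\,\gamma/48 .
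$$
Moreover, $\sqrt{2+\gamma}-\widehat R\ge\gamma/7$ and $1/7-\sqrt2/48>1/10$. On $\mathcal E$, all $k$ of these sources thus lie outside $\mathcal U(\widehat{\mathbb C},\widehat R+\gamma/10)$.

Given $n$, these sources are independent of the output, since the algorithm never reads them. So the probability that $\mathcal E$ holds and this ball has $\Psi^-$-mass above $\varepsilon$ is at most $(1-\varepsilon)^k\le1/10$.

The total failure probability is at most $\frac14+\frac1{20}+\frac1{10}+\frac1{10}=\frac12$. $\square$

### A.5. Proof of Lemma 7.

*Proof. The wires.* Number the nonempty sets $S$ by distinct integers $n_S$. Place vertices at $x_i=(i,0,0)$ and $x_S=(0,n_S,1)$, and join $x_i$ to $x_S$ by a segment when $i\in S$. The segments have length at least one and meet only at common endpoints. Choose $c\in(0,1]$ with the following two properties:

- disjoint segments are at squared distance at least $c$;
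- points $z,z'$ on distinct segments with common endpoint $x$ satisfy $\|z-z'\|^2\ge c(\|z-x\|^2+\|z'-x\|^2)$.

Put $g=c/4$. Choose $\lambda\in(0,1)$ so close to one that $\kappa:=(1-\lambda)/(1+\lambda)$ satisfies $\kappa\le c$, and $\kappa l^2/2<g$ for every segment length $l$. On a segment of length $l$, the intermediate value theorem gives $r\in(0,l/2)$ with
$$
2\kappa r^2+(l-2r)^2=g .
$$
Mark both endpoints and the points at distances $r\lambda^j$, $j\ge0$, from each endpoint.

Assign to each gap between consecutive marks the square of its length, and let $\Gamma$ be the resulting path metric along the segments. By summing a geometric series, a mark at Euclidean distance $s$ from its nearer endpoint is joined to it by a path of $\Gamma$-length $\kappa s^2$. Each whole segment has $\Gamma$-length $g$. The graph is bipartite, so $\Gamma(x_i,x_S)\ge3g$ when $i\notin S$.

*There are no shortcuts.* We claim that any two marks satisfy
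$$
\|z-z'\|^2\ge\min\{\Gamma(z,z'),3g\}.\tag{A.4}
$$
On a single segment, this holds because the square of a sum of gaps is at least the sum of their squares. On disjoint segments, it holds because $c\ge3g$.

For segments with a common endpoint $x$, it suffices to show $\Gamma(z,x)\le c\|z-x\|^2$. On the half nearer to $x$, this follows from $\kappa\le c$. On the other half, it follows from $\Gamma(z,x)\le g$ and $\|z-x\|\ge1/2$. This proves (A.4).

*The laws.* Let $Z_J$ consist of the vertices and the marks with $j\le J$, and put $m=|Z_J|+1$. Then $m$ grows linearly in $J$. For each vertex $x_v$, define
$$
\mathbb M_v=\frac1m\Big(\delta_{x_v}+\sum_{z\in Z_J}\delta_z\Big).
$$
If $i\in S$, we may shift one unit of mass across each gap of the segment from $x_i$ to $x_S$. This gives $m\mathcal W_2^2(\mathbb M_i,\mathbb M_S)\le g+C\lambda^{2J}$, with $C$ independent of $J$.

For any $i$ and $S$, some optimal plan moves whole units of mass $1/m$, by integrality of transportation polytopes. This plan is a flow with net supply one unit at $x_i$ and net demand one unit at $x_S$, so it contains a path between them. Apply (A.4) to each step of the path. Since $\min\{\Gamma,3g\}$ is a metric, $m\mathcal W_2^2(\mathbb M_i,\mathbb M_S)\ge3g$ when $i\notin S$.

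*The translation.* Let $\mathbb Q_S$ be the translate of $\mathbb M_S$ by $(0,0,-1/m)$. The third coordinate of the mean of $\mathbb M_S$ exceeds that of $\mathbb M_i$ by exactly $1/m$. The translation therefore lowers the cost of every coupling by $1/m^2$. Consequently,
$$
m\mathcal W_2^2(\mathbb M_i,\mathbb Q_S)\ \begin{cases}\le g+C\lambda^{2J}-1/m,&i\in S,\\ \ge3g-1/m,&i\notin S.\end{cases}
$$
For large $J$, the first bound is positive and $3C\lambda^{2J}\le2/m$. The second bound is then at least three times the first. A dilation completes the proof. $\square$

### A.6. Proof of Lemma 8.

*Proof.* Fix a large integer $m$, and let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. For a unit vector $x$, take independent rotations $T_1,\dots,T_m\in SO(D)$. The first $m-1$ are Haar distributed, and $T_m$ is uniform among the rotations with $T_me_1=x$. Put $T_0=I$. Let $\mathbb L_x$ be the law of $(T_{s-1}^{-1}T_s)_{s=1}^m$ on $\mathbb R^{mD^2}$, with the Frobenius norm on each factor.

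Suppose $x\perp y$, and let $h$ be the planar rotation by $\pi/(2m)$ with $h^mx=y$. Replacing $T_s$ by $h^sT_s$ couples $\mathbb L_x$ with $\mathbb L_y$ and moves each factor by $\|h-I\|_F$. Hence
$$
\mathcal W_2^2(\mathbb L_x,\mathbb L_y)\le8m\sin^2\frac\pi{4m}\le\frac{\pi^2}{2m}.
$$

Now let $(g_s)$ and $(g_s')$ lie in the supports of $\mathbb L_x$ and $\mathbb L_{-x}$. Let $\theta_s\in[0,\pi]$ be the largest rotation angle of $g_s^{-1}g_s'$. The two products send $e_1$ to antipodal points. Exchanging one factor moves the image of $e_1$ by an angle at most $\theta_s$, so $\sum_s\theta_s\ge\pi$. Therefore, as $m\to\infty$,
$$
\sum_s\|g_s-g_s'\|_F^2\ge8\sum_s\sin^2\frac{\theta_s}2\ge(1-o(1))\frac{2\pi^2}m .
$$
For the last step, if some $\theta_s\ge m^{-1/4}$, then that term alone suffices. Otherwise $8\sin^2(\theta_s/2)=(2-o(1))\theta_s^2$ uniformly, and Cauchy–Schwarz applies.

Take $\mathbb M_i=\mathbb L_{e_i}$ and $\mathbb Q_j=\mathbb L_{-e_j}$. The ratio of the two cost bounds tends to $4>1+t/\rho$. Fix $m$ large, approximate these laws in $\mathcal W_2$ by finitely supported ones, and dilate. $\square$

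### A.7. Proof of Theorem 1.

*Proof. Part (i).* Draw an inclusive source $\mathbb P_0$, and let $r$ be its largest distance to $\lceil2\varepsilon^{-1}\log(3/\beta)\rceil$ further inclusive sources. Then $r\le2\sqrt\rho$. The first candidate is the ball $\mathcal U(\mathbb P_0,r)$. With probability at least $1-\beta/3$, it misses at most $\varepsilon/2$ of $\Psi^+$. If $r<(\sqrt3-1)\sqrt\rho$, it has $\Psi^-$-mass zero by the triangle inequality.

Otherwise $r^2/4\le\rho\le2r^2$. Whenever $r>0$, form the grid $\rho_j=(r^2/4)(1+\gamma/8)^j$, $j\ge0$, stopping at the first value that is at least $2r^2$. It has $O(1/\gamma)$ points. In the present case, one of them satisfies $\rho\le\rho_j\le(1+\gamma/8)\rho$. Since
$$
(3+\gamma/2)(1+\gamma/8)\le3+\gamma,
$$
the evidence is then $(\rho_j,(2+\gamma/2)\rho_j)$-separated.

Draw $\lceil\log_2(3/\beta)\rceil$ fresh batches. On each batch, run Algorithm 1 with parameters $(\rho_j,\gamma/2,\varepsilon/4)$ for every grid point. Discard infeasible runs and add the other outputs to the candidates. In the present case, Theorem 5 shows that some output has error at most $\varepsilon/2$, except with probability $\beta/3$.

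Finally, Hoeffding's inequality shows that $O(\varepsilon^{-2}\log(2/(\gamma\beta)))$ fresh pairs estimate the errors of all candidates within $\varepsilon/4$, except with probability $\beta/3$. Return the candidate with the smallest estimate. Its error is at most $\varepsilon$ with probability at least $1-\beta$. The stated counts follow from (3.2).

*Parts (ii) and (iii).* For (ii), take the laws of Lemma 7 in $\mathbb R^3\subseteq\mathbb R^d$, with $D$ even and $s=D/2$. For (iii), take the laws of Lemma 8, with $s=D-1$. Choose $S$ uniformly among the $s$-element subsets of $\{1,\dots,D\}$. Let $\Psi^+$ be uniform on $(\mathbb M_i)_{i\in S}$ and $\Psi^-$ uniform on $(\mathbb M_i)_{i\notin S}$. Every such pair is $(\rho,t)$-separated.

Take $D>N^++N^-$, and condition on the sampled indices and on the randomness of the procedure. The output is now fixed. Let $T$ be the set of unsampled indices, and let $\theta$ be the fraction of $i\in T$ with $\mathbb M_i\in\widehat{\mathcal U}$. The set $S\cap T$ is a uniform subset of $T$ of known size. That size is at least $s-N^+$, and $|T\setminus S|\ge D-s-N^-$. The conditional mean of the error is therefore at least
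$$
(1-\theta)\Big(1-\frac{N^+}s\Big)+\theta\Big(1-\frac{N^-}{D-s}\Big).
$$
In both cases this is at least $1-\varepsilon$ for large $D$, since $N^-=0$ in (iii). Hence some fixed $S$ has expected error at least $1-\varepsilon$. $\square$

### A.8. Proof of Corollary 6.

*Proof.* For (i), we use the reduction of Hopkins et al. (2022). Let $n_0$ be the sample size of Theorem 1(i) for $(\gamma,\varepsilon/2,\beta/3)$, enlarged if necessary so that $n_0\ge2\log(6/\beta)$. Draw $4n_0$ sources of each kind. Call a source *clean* if it satisfies its condition in (2.1). By Hoeffding's inequality, each sample contains $n_0$ clean sources, except with total probability $\beta/3$.

Run the procedure on every pair of subsamples of size $n_0$. This takes at most $2^{8n_0}$ runs. The first $n_0$ clean sources of each kind are independent draws from the meta-distributions conditioned on being clean, which are $(\rho,t)$-separated. That run therefore has error at most $\eta^++\eta^-+\varepsilon/2$, except with probability $\beta/3$. Validation as in Appendix A.7, on $O(n_0/\varepsilon^2)$ fresh pairs, proves (i).

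For (ii), Schoenberg (1938) provides a map $\Phi$ into a separable Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|^p$. It follows that
$$
\mathcal W_2^2(\Phi_\#\mathbb P,\Phi_\#\mathbb Q)=\mathcal W_p^p(\mathbb P,\mathbb Q).
$$
The arguments of Appendices A.1, A.2, A.4, and A.7(i) hold in this space. The only change is that the admissible sets are closed, bounded, and convex, which still gives a unique minimizer of (3.1).

Projecting every $a_\alpha$ onto the span of all embedded source atoms preserves admissibility. For (2.3), this uses $G\succeq0$, which (2.3) itself implies. The minimizer therefore lies in that finite-dimensional span. The programs can be written from the Gram entries $\frac12(\|x\|^p+\|y\|^p-\|x-y\|^p)$ and keep polynomial size. The resulting ambiguity set is convex under mixtures.

For the lower bound, use the metric of Ashlagi et al. (2026) on the indices $i$ and the sets $S$. It equals $1$ between $i$ and $S$ when $i\in S$, equals $3$ when $i\notin S$, and equals $2$ between distinct points of the same kind. Theorem 1 of Andoni et al. (2018) states that, for $p>1$, the $1/p$-th power of every finite metric embeds into $\mathcal P_p(\mathbb R^3)$ with distortion arbitrarily close to one. Their image laws are finitely supported. After a dilation, this gives Lemma 7 for $\mathcal W_p^p$, with $\rho+t$ in place of $3\rho$, for any $t<2\rho$. The argument of Appendix A.7 then applies unchanged. $\square$
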